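# THE PRICE OF SPLITTING THE COST MATRIX IN A HEURISTIC FOR THE RANDOM ASSIGNMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lai's heuristic for the $m\times m$ assignment problem gives every edge of the complete bipartite graph to one of its ends. Each vertex keeps the $d$ cheapest edges given to it, and the problem is solved on the resulting graph $G_d$. Let the costs be independent and uniform on $[0,1]$. For $d\ge5$, Lai bounded the expected cost of the solution by 6. We ask what this cost really is, and whether another splitting of the edges would do better.

For each fixed $d\ge3$, the cost is shown to converge to a constant $L_d$ as $m\to\infty$. The constant is the same for all splittings, chosen before the costs, in which every vertex receives $(\frac12+o(1))m$ edges. For an absolute constant $\gamma>0$,

$$L_d=\frac{\pi^2}{6}+3^{-d}\bigl(1+O(e^{-\gamma d})\bigr)\qquad(d\to\infty).$$

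For large fixed $d$ and any splitting chosen before the costs, with probability tending to 1 every perfect matching of $G_d$ costs at least $\pi^2/6+3^{-d}(1-O(e^{-\gamma d}))$. Thus Lai's splitting is best possible to leading order.

## CHAPTER I. Introduction

A natural way to solve a large assignment problem is to discard all but a few cheap entries in each row and column. The selections of a row and of a column are dependent, because they share an entry. Lai [9] removed this dependence by cutting the matrix into four blocks, two read only by rows and two read only by columns.

His analysis allows the heuristic to exceed the optimum by more than 4. In his experiments the mean excess was a few thousandths. We determine the excess asymptotically and compare the four blocks with every other way of sharing out the matrix.

### I.1 Preliminary definitions

Let $G=(S,T,E)$ be the complete bipartite graph with $|S|=|T|=m$. The *costs* $c_e$ are independent and uniform on $[0,1]$, and the *length* of $e$ is $\ell_e=mc_e$. We write $c(M)$ and $\ell(M)$ for the sums over a matching $M$, and $\mathrm{ex}(M)$ for the number of vertices it leaves exposed. The least cost of a perfect matching is $\mathrm{OPT}$.

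A *splitting* names one end of each edge as its *owner*. A *partial splitting* may leave some edges without an owner. Both are chosen without looking at the costs. Vertex $v$ owns $p_vm$ edges. A sequence of splittings with $m\to\infty$ is *balanced* if $\max_v|p_v-\frac12|\to0$.

We put $x_+=\max(x,0)$ and $\zeta(2)=\pi^2/6$. Averages over the two sides are denoted by $\operatorname{av}_S$ and $\operatorname{av}_T$. The letters $C$ and $\gamma$ are positive absolute constants which may change from line to line. The symbol $o(1)$ refers to $m\to\infty$ with the other parameters fixed.

### I.2 Previous work

#### I.2.1 The optimal assignment

Walkup [14] proved that $E(\mathrm{OPT})<3$. We shall use the theorem of Aldous [1,2] that $E(\mathrm{OPT})\to\zeta(2)$. Recent work on the complete bipartite graph includes a central limit theorem by Mordant [10] and the free energy at every temperature by Shkrob [13].

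#### I.2.2 Sparse heuristics

For the four blocks and $d\ge5$, Lai [9] and Avis and Lai [3] show that $G_d$ has a perfect matching with probability tending to 1, and that the expected cost is below 6. Karp, Rinnooy Kan and Vohra [8] obtain the bound $3+o(1)$ with a heuristic based on Walkup's graph. Frieze and Sorkin [6] show that the largest cost in an optimal assignment has order $(\ln m)/m$, which concerns sparsification with logarithmic degrees.

Aldous [2] proves that an optimal edge is the $k$-th cheapest in its row with limiting probability $2^{-k}$. Thinning this law by one half indicates that $G_d$ misses a fraction $3^{-d}$ of the optimal edges. It does not give the cost of replacing these linearly many edges. We know of no earlier determination of the order of that cost.

#### I.2.3 Methods

We borrow several tools.

- The penalty for exposed vertices is used as in Wästlund [16].
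- The recursion for the partition function is due to Heilmann and Lieb [7]. For its use on trees see [4,5,12,13].
- Completion by short alternating paths appears in [6,16]. Lemma 1 counts blocking pairs in the manner of [9,15].
- Section III.5.3 is a perturbed form of the derivation of the logistic law in [2, Lemma 5] and [11].

The new work is to control the tree equations of an arbitrary splitting, with small relative error, far into the tails where the loss arises.

### I.3 Summary of the paper

Chapter II describes the heuristic. Chapter III proves four theorems. For balanced splittings and $d\ge3$, a perfect matching exists with probability tending to 1 (Theorem 1), and the cost has a limit $L_d$ which does not depend on the splittings (Theorem 2). Theorem 3 gives the asymptotics of $L_d$. Theorem 4 is the lower bound for arbitrary splittings and large $d$. The limit in $m$ is always taken before the limit in $d$.

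## CHAPTER II. The heuristic for an arbitrary splitting

```
PROCEDURE HEUR_d
    Input:  G, its costs, and a splitting.
    Output: A perfect matching M of G.
BEGIN
    Each vertex keeps the d cheapest edges that it owns
        (all of them, if it owns fewer).
    G_d ← the graph of the edges kept.
    M ← a cheapest matching of maximum size in G_d.
    Pair the exposed vertices, if any, in any way.
END.
```

We also write $\mathrm{HEUR}_d$ for the cost of the output. For a partial splitting, $G_d$ contains all the edges without an owner as well.

In Lai's splitting, the sides are cut into halves $S_1,S_2$ and $T_1,T_2$. The edges between $S_i$ and $T_i$ belong to $S_i$, and the other edges belong to $T$. This splitting is balanced. So, almost surely, is a splitting by independent fair coins.

For $R>0$ and a spanning subgraph $F$ of $G$, define the *penalized cost*

$$K_R(F)=\frac1m\min_M\{\ell(M)+R\,\mathrm{ex}(M)\},$$

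where $M$ runs over all matchings of $F$. It is at most $2R$, and at most the cost of any perfect matching of $F$. Edges longer than $2R$ do not affect it.

## CHAPTER III. Probabilistic analysis of the heuristic

### III.1 Some inequalities

All lemmas are proved in Appendix A.

**Lemma 1.** Along a balanced sequence, the following event $\mathcal E$ has probability $1-O(m^{-2})$: every non-empty set $U$ of at most $m/2$ vertices on one side has more than $1.01|U|$ neighbours in $G_3$.

**Lemma 2.** Take a balanced sequence and $m$ large. Let $M$ be a random matching of $G$, possibly depending on the costs, with $E(\mathrm{ex}(M))\le2\alpha m$, where $0<\alpha\le1$. On $\mathcal E$ there is a perfect matching $M'\subseteq M\cup G_3$ such that

$$E[c(M'\setminus M);\,\mathcal E]\le C\alpha\ln^2(e/\alpha).$$

**Lemma 3.** Let $\xi_1<\xi_2<\cdots$ be a Poisson process of rate $p$ on $(0,\infty)$, with independent, identically distributed, bounded marks $\chi_k\le R$. Put $A_r=\min_{k\le r}(\xi_k-\chi_k)$ and $a(x)=pE(x+\chi_1)_+$. Then

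$$e^{-a(x)}=P(A_\infty>x)\le P(A_r>x)\le e^{-a(x)}\,Ee^{a(x-\xi_r)},$$

and

$$P(A_r>x)\le e^{-a(x)}+P(\xi_{r+1}\le x+R).$$

### III.2 Probability of a perfect matching in $G_d$

Applying Lemma 2 to the empty matching, and using Lemma 1, we obtain the first theorem.

**Theorem 1.** Along a balanced sequence, and for $d\ge3$, the graph $G_d$ has a perfect matching with probability $1-O(m^{-2})$.

Under the same assumptions, let $(F,Z)$ be either $(G_d,\mathrm{HEUR}_d)$ or $(G,\mathrm{OPT})$. We always have $Z\le m$. Hence, for a matching $M\subseteq F$ as in Lemma 2,

$$EZ\le Ec(M)+C\alpha\ln^2(e/\alpha)+o(1).\tag{*1}$$

The empty matching gives $EZ\le C$ for large $m$. On $\mathcal E$ we have $K_R(F)\le Z$, so the matching which attains $K_R(F)$ satisfies the hypothesis with $\alpha=\min(1,C/R)$. Therefore, for $R\ge2$,

$$E|Z-K_R(F)|\le C\,\frac{\ln^2R}{R}+o(1).\tag{*2}$$

Now take any partial splitting. Group the costs by owner, putting an edge without an owner with its end in $S$. The group of $v$ affects only edges at $v$, and deleting $v$ changes $mK_R$ by at most $R$. Thus changing one group changes $K_R(G_d)$ by at most $2R/m$. The Efron–Stein inequality gives

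$$\operatorname{Var}K_R(G_d)\le 4R^2/m.\tag{*3}$$

### III.3 Existence of the limiting cost

Fix $d\ge3$, $R>0$ and $\beta>0$, and take any partial splitting. Declare each vertex *selective* independently with probability $q$. A selective vertex rejects all but the $d$ cheapest edges that it owns. The other vertices reject nothing. Call the resulting graph $G^q$, so that $G^0=G$ and $G^1=G_d$.

#### III.3.1 A recursion

Let

$$\mathcal Z(F)=\sum_M e^{-\beta(\ell(M)+R\,\mathrm{ex}(M))},\qquad \Phi(F)=-\frac{\ln\mathcal Z(F)}{\beta m},$$

where $M$ runs over the matchings of $F$ with no edge longer than $2R$. The *Gibbs matching* is drawn with probabilities proportional to these summands.

The logarithm of the number of summands is at most the number of edges of length at most $2R$, whose mean is at most $2Rm$. This also bounds the mean entropy of the Gibbs matching $M$. Consequently,

$$0\le EK_R(F)-E\Phi(F)\le 2R/\beta,\qquad Ec(M)\le EK_R(F)+2R/\beta.\tag{*4}$$

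Put $X(v,F)=-\beta^{-1}\ln(\mathcal Z(F)/\mathcal Z(F-v))$. Classifying matchings by the edge at $v$ gives

$$e^{-\beta X(v,F)}=e^{-\beta R}+\sum_{u}e^{-\beta(\ell_{vu}-X(u,F-v))},\tag{*5}$$

where the sum is over the edges $vu$ of $F$ of length at most $2R$. The Gibbs matching exposes $v$ with probability $e^{-\beta(R-X(v,F))}$.

#### III.3.2 The tree

We define a random tree whose nodes have *types* in $S\cup T$. The root has type $v$. The edges from a node to its children have lengths forming a Poisson process of rate 1 on $(0,\infty)$. The types of the children are independent and uniform on the side opposite to the type of the parent.

An edge of the tree is owned in the same way as the edge of $G$ between the two types. Nodes are selective with probability $q$ and reject edges as above. Finally, edges longer than $2R$ are deleted.

**Lemma 4.** Run the recursion $(*5)$ upwards in the tree, starting with the value $R$ at depth $k$. As $k\to\infty$, the values converge almost surely to a solution of the recursion. Its root value $X_v^\beta$ can be coupled with $G^q$ so that

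$$E|X(v,G^q)-X_v^\beta|=o(1).$$

This estimate, and the convergence in mean as $k\to\infty$, are uniform in $v$, $q$ and the partial splitting. They remain true if we prescribe whether the root is selective.

Define

$$\delta_v^\beta(q)=E(X_v^\beta\mid\text{root selective})-E(X_v^\beta\mid\text{root not selective}),\qquad \pi_v^\beta=Ee^{-\beta(R-X_v^\beta)}.$$

#### III.3.3 Interpolation

The graph $G^q-v$ does not depend on whether $v$ is selective. So making $v$ selective changes $m\Phi(G^q)$ by exactly the change in $X(v,G^q)$. Differentiate $E\Phi(G^q)$ in $q$, and use Lemma 4 and $(*4)$. We obtain

$$|EK_R(G_d)-EK_R(G)-I_\beta|\le \frac{2R}{\beta}+o(1),\qquad I_\beta=\frac1m\sum_{v\in S\cup T}\int_0^1\delta_v^\beta(q)\,dq.\tag{*6}$$

Replace each vertex by $N$ copies, with ownership inherited. This changes neither the tree, apart from the names of the types, nor $I_\beta$. Letting $N\to\infty$ in $(*6)$ gives $|I_\beta-I_{\beta'}|\le2R/\beta+2R/\beta'$. Hence $I=\lim_{\beta\to\infty}I_\beta$ exists, and $|I-I_\beta|\le 2R/\beta$. Uniformly over partial splittings, therefore,

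$$EK_R(G_d)-EK_R(G)=I+o(1).\tag{*7}$$

Every matching exposes equally many vertices on the two sides. Lemma 4 and the same copying argument give the exact identity

$$\operatorname{av}_S\pi_v^\beta=\operatorname{av}_T\pi_v^\beta.\tag{*8}$$

Now take a balanced sequence. Given the preceding generations and their types, each edge of the tree belongs to the parent independently with probability $\frac12+o(1)$. Forget the types and retain only lengths up to $2R$. To any fixed depth, the tree then converges in total variation to the tree in which fair coins decide ownership. By Lemma 4, $I_\beta$ and $\pi_v^\beta$ converge to the values they have when every $p_v$ equals $\frac12$. Write $I^0(d,R)$ for the value of $I$ in that case.

By $(*2)$, $(*7)$ and Aldous's theorem,

$$\bigl|E(\mathrm{HEUR}_d)-\zeta(2)-I^0(d,R)\bigr|\le C\,\frac{\ln^2R}{R}+o(1).$$

Thus $I^0(d,R)$ converges as $R\to\infty$, and $E(\mathrm{HEUR}_d)$ converges to $\zeta(2)$ plus this limit. Together with $(*2)$ and $(*3)$, this proves the following.

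**Theorem 2.** For each $d\ge3$ there is a constant $L_d$ such that $E|\mathrm{HEUR}_d-L_d|\to0$ along every balanced sequence of splittings.

### III.4 The equations for $\beta\to\infty$

Fix $m$, the partial splitting and $q$. If the root is selective, let $\tau_v$ be the length of the $d$-th shortest edge that it owns, before any deletion. Let $Y_v^\beta$ be its value when it keeps only $d-1$ of its own edges. If the root is not selective, put $\tau_v=\infty$ and $Y_v^\beta=X_v^\beta$.

Consider a child of type $u$ joined to the root by an edge of length $t$. If the child does not own the edge, it offers a term distributed as $t-X_u^\beta$. If it owns the edge, it offers $t-Y_u^\beta$ when $t<\tau_u$, and nothing otherwise. The triples $(X_u^\beta,Y_u^\beta,\tau_u)$ of different children are independent.

Every sequence $\beta\to\infty$ has a subsequence along which the laws of all the triples converge, with $\tau_v$ taken in $[0,\infty]$. Denote the limits by $(X_v,Y_v,\tau_v)$. The value in $(*5)$ is within $\ln(1+N)/\beta$ of the minimum of $R$ and the $N$ terms. Lengths have continuous laws and are independent of the children's triples. So, in the limit, the ties $t=\tau_u$ and the terms equal to $R$ have probability zero. It follows that $-R\le X_v\le Y_v\le R$ and

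$$(X_v,Y_v,\tau_v)\overset{\rm law}{=}\bigl(\min(A_D,B),\ \min(A_{D-1},B),\ \xi_D\bigr).\tag{*9}$$

Here $D$, the marked process and $B$ are independent, and are defined as follows.

1. $D=d$ with probability $q$, and $D=\infty$ otherwise. We put $\xi_\infty=\infty$.
2. $\xi_k$ and $A_r$ are as in Lemma 3, with rate $p=p_v$. Each mark is a copy of $X_u$, where $vu$ is uniform among the edges owned by $v$. If $p=0$, all $\xi_k$ and $A_r$ are infinite.
3. $B$ is the minimum of $R$ and the terms from edges not owned by the root.

Edges longer than $2R$ have been restored, since their terms exceed $R$. The function $a$ of Lemma 3 is

$$a_v(x)=\frac1m\sum_{u:\ v\text{ owns }vu}E(x+X_u)_+ .$$

For $x<R$ we have $P(B>x)=e^{-b_v(x)}$, where

$$b_v(x)=\frac1m\sum_{u:\ u\text{ owns }vu}E\min\bigl(\tau_u,(x+Y_u)_+\bigr)+\frac1m\sum_{u:\ vu\text{ has no owner}}E(x+X_u)_+ .$$

Along the same subsequence,

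$$\delta_v^\beta(q)\to\delta_v=E[\min(A_d,B)-\min(A_\infty,B)].$$

Since no term equals $R$, we also have $\pi_v^\beta\to P(X_v=R)$. Thus $(*8)$ becomes

$$\operatorname{av}_SP(X_v=R)=\operatorname{av}_TP(X_v=R).\tag{*10}$$

Uniqueness is not needed. The estimates below hold for every such limit.

### III.5 Solution of the equations for large $d$

In Sections III.5 and III.6 we assume that $d$ is large, that

$$R=1.2d,$$

and that $p_v\le0.55$ for all $v$.

The letter $\varepsilon$ denotes a bound $Ce^{-\gamma d}$, uniform in $m$, $q$, $v$ and the partial splitting. It absorbs powers of $d$. We write $x=y\pm\varepsilon$ for $|x-y|\le\varepsilon$. Statements about $S$ also hold with the sides exchanged.

The variable $p\xi_r$ is a sum of $r$ standard exponentials. Since $0.55\cdot1.7<1$ and $0.55\cdot1.2<\ln2$,

$$P(\xi_{d-1}\le1.7d)\le\varepsilon,\qquad Ee^{p(R-\xi_{d-1})}=e^{pR}2^{1-d}\le\varepsilon.\tag{*11}$$

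When $p=0$, the estimates for $A_r$ that we deduce from these are trivial.

#### III.5.1 A first tail bound

Put $\rho_S=\operatorname{av}_SP(X_v>0)$, and define $\rho_T$ likewise. For $v\in S$ and $x<R$, Lemma 3 gives

$$P(X_v>x)\ge e^{-a_v(x)-b_v(x)}\ge\exp\bigl(-\operatorname{av}_TE(x+Y_u)_+\bigr).\tag{*12}$$

In particular, $\rho_S,\rho_T>0$.

Let $0\le x\le d/2$, so that $x+R\le1.7d$. Between $0$ and $x$, the summand of $a_v+b_v$ belonging to $u$ increases by at least $x[P(X_u>0)-P(\tau_u\le1.7d)]$. The last inequality of Lemma 3, with $(*11)$ and $(*12)$, yields

$$P(Y_v>x)\le e^{-a_v(x)-b_v(x)}+\varepsilon\le P(X_v>0)\,e^{-\rho_Tx}+\varepsilon.\tag{*13}$$

We claim that both $\rho_S$ and $\rho_T$ are bounded below by a positive absolute constant. By symmetry, suppose $\rho_S\ge\rho_T$, and put $\kappa=\operatorname{av}_TE(Y_u)_+$.

(a) *The side $S$.* The integral of a non-negative decreasing function over $[0,R]$ is at most 2.4 times its integral over $[0,d/2]$. So $(*13)$ for the side $T$ gives $\kappa\le2.4\rho_T/\rho_S+\varepsilon\le3$. By $(*12)$, $\rho_S\ge e^{-3}$. Using $(*13)$ again, and monotonicity beyond $d/2$, we get

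$$\kappa\le C\rho_T+\varepsilon,\qquad \operatorname{av}_TE\bigl[(Y_u)_+^2\bigr]\le C\rho_T+\varepsilon .$$

For $v\in S$, inequality $(*12)$ gives $P(X_v>1)\ge e^{-1-\kappa}$ and $P(X_v\le-x)\le\operatorname{av}_TE(Y_u-x)_+$. Integrating the latter over $x>0$, we find

$$\mu:=\operatorname{av}_SE\min(X_v,1)\ge e^{-1}-C\rho_T-\varepsilon.\tag{*14}$$

Letting $x\uparrow R$ in $(*12)$ also gives $P(X_v=R)\ge e^{-R-\kappa}$.

(b) *The side $T$.* In equation $(*9)$ for $u\in T$, replace each incoming value $X_v$ or $Y_v$ by the smaller value $\min(X_v,1)$. This can only increase $P(X_u=R)$. The new functions $\tilde a,\tilde b$ satisfy

$$\tilde a(y)\le p(y+1)_+,\qquad \tilde a(R)+\tilde b(R)\ge R+\mu-\varepsilon ,$$

the second because $P(\tau_v\le R+1)\le\varepsilon$. By Lemma 3 and $(*11)$,

$$P(X_u=R)\le e^{-R-\mu+\varepsilon}\bigl(1+Ee^{p(R+1-\xi_d)}\bigr)\le(1+\varepsilon)e^{-R-\mu}.$$

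The identity $(*10)$ now forces $\mu\le\kappa+\varepsilon$. With $(*14)$ this gives $e^{-1}\le C\rho_T+\varepsilon$, which proves the claim.

Returning to $(*13)$, we have for every vertex $v$

$$E(Y_v)_+\le C,\qquad P(Y_v>d/2)\le\varepsilon.\tag{*15}$$

#### III.5.2 Removing the selection

By $(*15)$, $a_v(y)\le py_++C$ for all $y$, and $a_v(y)\le\varepsilon$ for $y\le-d/2$. Separate the cases $\xi_{d-1}>1.7d$ and $\xi_{d-1}\le1.7d$. For $x\le R$ we obtain

$$Ee^{a_v(x-\xi_{d-1})}\le1+\varepsilon+CP(\xi_{d-1}\le1.7d)+CEe^{p(R-\xi_{d-1})}\le1+\varepsilon .$$

By Lemma 3, both $P(X_v>x)$ and $P(Y_v>x)$ equal $(1\pm\varepsilon)e^{-a_v(x)-b_v(x)}$ for $x<R$. Both vanish for $x\ge R$. Integration gives

$$E(x+Y_u)_+=E(x+X_u)_+\pm\varepsilon\qquad(x\le R).$$

Dropping $\tau_u$ from a summand of $b_v(x)$ changes it by at most

$$2R\,[P(\tau_u\le1.7d)+P(Y_u>d/2)]\le\varepsilon .$$

Put $H_T(x)=\operatorname{av}_TE(x+X_u)_+$, and define $H_S$ likewise. We have shown that, for $v\in S$ and $x<R$,

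$$a_v(x)+b_v(x)=H_T(x)\pm\varepsilon,\qquad P(X_v>x)=(1\pm\varepsilon)e^{-H_T(x)}.\tag{*16}$$

#### III.5.3 The logistic law

On $[-R,R]$ let $f(x)=e^{-H_T(x)}$ and $g(x)=e^{-H_S(-x)}$. These functions are Lipschitz, and $H_T'(x)=\operatorname{av}_TP(X_u>-x)$ almost everywhere. So $(*16)$ gives, almost everywhere,

$$f'=-(1\pm\varepsilon)fg,\qquad g'=(1\pm\varepsilon)fg .$$

Thus $f+g$ varies by at most $\varepsilon$. Since $g(R)=1$ and $f(R)\le e^{-R\rho_T}\le\varepsilon$, we have $f+g=1\pm\varepsilon$. It follows that $(\ln(g/f))'=1\pm\varepsilon$.

The values of $\ln(g/f)$ at $R$ and $-R$ are $H_T(R)$ and $-H_S(R)$. By $(*10)$ and $(*16)$, their sum is at most $\varepsilon$ in absolute value. Hence $\ln(g/f)=x\pm\varepsilon$.

We solve for $f$ and $g$ and use $(*16)$. For every vertex $v$,

$$P(X_v>x)=\frac{1\pm\varepsilon}{1+e^x}\quad(x<R),\qquad P(X_v=R)=(1\pm\varepsilon)e^{-R}.\tag{*17}$$

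The range $x<-R$ is included because $X_v\ge-R$. Integrating, and using $(*16)$ once more, we get for $x\le R$

$$a_v(x)=p\,[\ln(1+e^x)\pm\varepsilon],\qquad b_v(x)=(1-p)\ln(1+e^x)\pm\varepsilon.\tag{*18}$$

### III.6 The loss at one vertex

Put

$$\phi(p)=p\left(\frac{p}{1+p}\right)^{d}.$$

We show that $\delta_v=(1\pm\varepsilon)\phi(p_v)$. We may assume $p=p_v>0$.

Let $W=\min(A_d,B)$. The marked process starts afresh after $\xi_d$. So $\min(A_\infty,B)=\min(W,\xi_d+A')$, where $A'$ is a copy of $A_\infty$ independent of $(W,\xi_d)$. Hence

$$\delta_v=E(W-\xi_d-A')_+=E\psi(\xi_d-W),\qquad \psi(y)=\int_y^\infty\bigl(1-e^{-a_v(-s)}\bigr)ds .$$

By $(*17)$, $a_v(-s)\le(1+\varepsilon)pe^{-s}$ for all $s$, and $a_v(-s)\ge(1-\varepsilon)pe^{-s}$ for $0.4d\le s\le1.15d$. Therefore

$$\psi(y)\le(1+\varepsilon)pe^{-y}\ \ \text{for all }y,\qquad \psi(y)\ge(1-\varepsilon)pe^{-y}\ \ \text{for }0.4d\le y\le1.1d.\tag{*19}$$

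Let $P^*$ be the law under which the process $\xi$ has rate $1+p$, with the laws of the marks and of $B$ unchanged. The original density of $(\xi_1,\dots,\xi_d)$ is $p^de^{-p\xi_d}$. So, for any non-negative function $\Psi$ of $(\xi_d,W)$,

$$p\,E(e^{-\xi_d}\Psi)=\phi(p)\,E^*\Psi.\tag{*20}$$

Under $P^*$, the function $a$ of Lemma 3 is $(1+p)a_v/p$. That lemma and $(*18)$ give, for $x<R$,

$$1-\varepsilon\le(1+e^x)^2\,P^*(W>x)\le(1+\varepsilon)\,E^*(1+e^{x-\xi_d})^{1+p}.\tag{*21}$$

(a) *Upper bound.* We have $(1+z)^{1+p}\le1+3z+4z^{1+p}$ for $z\ge0$. Also $E^*e^{-\xi_d}\le(2/3)^d$ and $E^*e^{-(1+p)\xi_d}=2^{-d}$. The function $e^x/(1+e^x)^2$ has integral 1, so

$$\begin{aligned}E^*e^W&=\int_{-\infty}^Re^xP^*(W>x)\,dx\\&\le(1+\varepsilon)\Bigl(1+3(R+1)(2/3)^d+4(R+1)e^{pR}2^{-d}\Bigr)\le1+\varepsilon .\end{aligned}$$

By $(*19)$ and $(*20)$, $\delta_v\le(1+\varepsilon)\phi(p)$.

(b) *Lower bound.* Under $P^*$, the mean of $\xi_d$ lies between $d/1.55$ and $d$. Hence

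$$P^*(\xi_d\notin[0.5d,\,1.05d])\le Ce^{-2\eta d}$$

for some absolute constant $0<\eta\le0.05$. Put $W'=\min(W,\eta d)$. Let $\mathcal F$ be the event that $\xi_d\in[0.5d,1.05d]$ and $W\ge-\eta d$. By $(*21)$,

$$E^*[e^{W'};\mathcal F]\ge(1-\varepsilon)\int_{-\infty}^{\eta d}\frac{e^x\,dx}{(1+e^x)^2}-Ce^{-\eta d}\ge1-\varepsilon .$$

On $\mathcal F$ we have $0.4d\le\xi_d-W'\le1.1d$. Since $\psi$ is decreasing, $(*19)$ and $(*20)$ give

$$\delta_v\ge E[\psi(\xi_d-W');\mathcal F]\ge(1-\varepsilon)\phi(p).$$

These bounds hold for every $q$ and every limit point of $\delta_v^\beta(q)$. Moreover $0\le\delta_v^\beta(q)\le2R+2R/\beta$. Applying Fatou's lemma in both directions to the integral in $(*6)$, we conclude that

$$I=(1\pm\varepsilon)\,\frac1m\sum_{v\in S\cup T}\phi(p_v).\tag{*22}$$

### III.7 Value of the limiting cost

When every $p_v$ is $\frac12$, equation $(*22)$ reads

$$I^0(d,1.2d)=(1\pm\varepsilon)\,2\phi(\tfrac12)=(1\pm\varepsilon)3^{-d}.$$

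It remains to remove the penalty. Take a balanced sequence and $(F,Z)$ as in Section III.2, corresponding to $q=1$ or $q=0$. By $(*17)$, the value of $\pi_v^\beta$ for the fair-coin tree is less than $2e^{-R}$ when $\beta$ is large. For such $\beta$ and large $m$, we may therefore apply $(*1)$ to the Gibbs matching of $F$ with $\alpha=2e^{-R}$. Use $(*4)$, and let first $m$ and then $\beta$ tend to infinity. This gives

$$-o(1)\le EZ-EK_R(F)\le Cd^2e^{-1.2d}+o(1)\le\varepsilon3^{-d}+o(1),\tag{*23}$$

because $\ln3<1.2$. Now $(*7)$ gives $L_d-\zeta(2)=(1\pm\varepsilon)3^{-d}$.

Finally, $G_d\subseteq G_{d+1}$, so $L_d$ is non-increasing in $d$. Since it exceeds $\zeta(2)$ for large $d$, it does so for all $d\ge3$. We have proved the main theorem.

**Theorem 3.** For every $d\ge3$ we have $L_d>\zeta(2)$. There is an absolute constant $\gamma>0$ such that, as $d\to\infty$,

$$L_d=\zeta(2)+3^{-d}\bigl(1+O(e^{-\gamma d})\bigr).$$

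### III.8 Arbitrary splittings

For any splitting put

$$\Lambda=\frac1m\sum_{v\in S\cup T}\phi\bigl(\min(p_v,0.55)\bigr).$$

Let each vertex with $p_v>0.55$ give up ownership of edges, without regard to their costs, until it owns $\lfloor0.55m\rfloor$. Let $G_d'$ be the graph of this partial splitting. An edge of $G_d$ either loses its owner or remains among its owner's $d$ cheapest. So $G_d\subseteq G_d'$, and every perfect matching of $G_d$ costs at least $K_R(G_d')$.

Take $R=1.2d$. By $(*7)$, $(*22)$, and $(*23)$ with $F=G$,

$$EK_R(G_d')\ge\zeta(2)+(1-\varepsilon)\Lambda-\varepsilon3^{-d}-o(1).$$

By $(*3)$, the difference between $K_R(G_d')$ and its mean tends to zero in probability.

It remains to bound $\Lambda$. The function $\phi$ is convex, since

$$\phi''(p)=\frac{d(d+1)}{p^2(1+p)^2}\,\phi(p).$$

Its tangent at $\frac12$ is $t(p)=\phi(\frac12)\,[1+(p-\frac12)(2+\frac43d)]$. For large $d$ we have $t(1)\le\phi(0.55)$, because $\phi(0.55)/\phi(\frac12)$ grows exponentially. Hence $\phi(\min(p,0.55))\ge t(p)$ on $[0,1]$. The $2m$ numbers $p_v$ have mean $\frac12$, so $\Lambda\ge2\phi(\frac12)=3^{-d}$. This gives the last theorem.

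**Theorem 4.** There are absolute constants $C,\gamma,d_0>0$ with the following property. Fix $d\ge d_0$ and take any sequence of splittings with $m\to\infty$. Then $\Lambda\ge3^{-d}$, and with probability tending to 1 every perfect matching of $G_d$ costs at least

$$\zeta(2)+(1-Ce^{-\gamma d})\,\Lambda .$$

For example, suppose that a fixed positive fraction of the vertices have $p_v\ge\frac12+\eta$, with $\eta>0$ fixed. Then $\Lambda$ exceeds $3^{-d}$ by a factor exponential in $d$.

## CHAPTER IV. Comparison with computational results

Lai [9, Table 6] reports the following mean errors for $d=5$.

| $m$ | Trials | Mean of $\mathrm{HEUR}_5-\mathrm{OPT}$ |
|---|---|---|
| 22 | 25 | 0.0006 |
| 50 | 25 | 0.0047 |
| 100 | 25 | 0.0034 |
| 150 | 10 | 0.0009 |

The leading term of Theorem 3 is $3^{-5}\approx0.0041$, which is of the observed order. This is only an illustration. The samples are small, and we have not made the constants in Theorem 3 explicit.

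## CHAPTER V. Related problems

We leave three questions open.

1. Walkup's graph has a perfect matching with probability tending to 1 already for two choices per vertex [15]. Is this true of $G_2$ for every balanced sequence?
2. Theorem 4 shows that balance is optimal to leading order for large $d$. Is it exactly optimal for each $d\ge3$?
3. What is the sharp loss when there is no splitting, and every vertex keeps the $d$ cheapest of all its edges?

## CHAPTER VI. Conclusion

For independent uniform costs and a balanced splitting, no fixed $d\ge3$ makes the heuristic asymptotically optimal. By Theorem 3, the least $d$ for which the limiting error is at most $\eta$ is $\log_3(1/\eta)+O(1)$ as $\eta\to0$. The results compare with earlier ones as follows.

| Method | Range | Expected cost as $m\to\infty$ |
|---|---|---|
| Exact solution [2] | | $\zeta(2)$ |
| Karp, Rinnooy Kan and Vohra [8] | two choices | at most 3 |
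| Four blocks [3,9] | $d\ge5$ | at most 6 |
| Any balanced splitting | $d\ge3$ | $L_d>\zeta(2)$ |
| Any balanced splitting | $d$ large | $\zeta(2)+3^{-d}(1+O(e^{-\gamma d}))$ |

## APPENDIX A. Proofs of Lemmas

**Proof of Lemma 1.** For large $m$ every vertex has at least three neighbours, so we may assume $|U|=k=bm$ with $3\le k\le m/2$. Fix a set $U'$ on the other side, of size $\lfloor1.01k\rfloor=am$. We bound the probability that all neighbours of $U$ lie in $U'$.

Suppose that $U$ owns $ykm/2$ of the edges between $U$ and $U'$. Then $y\le2a$. The set $U$ owns $(1+o(1))km/2$ edges in all. So the vertices outside $U'$ on the other side own $(1-2a+y+o(1))km/2$ edges to $U$.

Each vertex independently chooses three of its own edges uniformly. They all lie in a prescribed fraction $z$ of its edges with probability at most $z^3$. Use the arithmetic–geometric mean inequality for $U$, and $1-z\le e^{-z}$ for the vertices outside $U'$. The probability is at most

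$$\bigl(y\,e^{-y+2a-1+o(1)}\bigr)^{3k}\le\bigl(2b\,e^{-0.98+o(1)}\bigr)^{3k}.$$

For $a\le\frac12$, the last step uses $ye^{-y}\le2ae^{-2a}$. For $\frac12<a\le0.505$, it uses $ye^{-y}\le e^{-1}$ and $2b\ge1/1.01$.

Let $h$ be the binary entropy in natural units. Concavity gives $h(a)\le1.01h(b)$, and $h(b)\le b(\ln(1/b)+1-b/2)$. For each side there are at most $e^{2.01mh(b)}$ pairs $(U,U')$. For large $m$, the expected number of bad pairs with $|U|=k$ is therefore at most $2e^{-kJ(b)}$, where

$$J(b)=0.99\ln(1/b)+b-1.15 .$$

The function $J$ decreases on $(0,\frac12]$, and $J(\frac12)>0.03$. The terms with $k>\sqrt m$ sum to $O(e^{-0.03\sqrt m})$. The others are at most $2(e^{1.15}(k/m)^{0.99})^k$, and they sum to $O(m^{-2.97})$. Q.E.D.

**Proof of Lemma 2.** Suppose that $\mathcal E$ holds and that the current matching exposes $j\ge1$ vertices on each side. Direct the edges of $G_3$ from $S$ to $T$, and the matching edges from $T$ to $S$. A simple directed path from an exposed vertex of $S$ to an exposed vertex of $T$ is augmenting.

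Search forwards from the exposed vertices of $S$. Until an exposed vertex of $T$ is met, the set reached in $S$ grows by a factor of at least 1.01 every two steps, as long as its size is at most $m/2$. So within $C\ln(em/j)$ steps we either find an augmenting path or reach more than half of $T$.

The same holds for the backward search from the exposed vertices of $T$. If neither search finds a path, the two sets reached in $T$ meet. In all cases there is an augmenting path with at most $C\ln(em/j)$ edges.

If $M$ exposes $k$ vertices on each side, successive augmentations give

$$|M'\setminus M|\le C\sum_{j\le k}\ln(em/j)\le Ck\ln(em/k).$$

By concavity, $E[|M'\setminus M|;\mathcal E]\le Cm\alpha\ln(e/\alpha)$.

The third shortest edge owned by $v$ is longer than $s\le m$ with probability $P(\mathrm{Bin}(p_vm,s/m)\le2)\le Ce^{-s/4}$. Hence $E\sum_{e\in G_3}(\ell_e-t)_+\le Cme^{-t/4}$. We also have

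$$\ell(M'\setminus M)\le t\,|M'\setminus M|+\sum_{e\in G_3}(\ell_e-t)_+ .$$

Take $t=4\ln(e/\alpha)$, take expectations, and divide by $m$. Q.E.D.

**Proof of Lemma 3.** Call a marked point *low* if $\xi-\chi\le x$, and *high* otherwise. The low and the high points form independent Poisson processes. The mean number of low points is $a(x)$, and the mean number beyond $t$ is $a(x-t)$. This gives the formula for $A_\infty$, and clearly $A_r\ge A_\infty$.

Let $\sigma_r$ be the position of the $r$-th high point. Then $A_r>x$ exactly when no low point precedes $\sigma_r$. Therefore

$$P(A_r>x)=e^{-a(x)}\,Ee^{a(x-\sigma_r)}.$$

The first upper bound follows because $\sigma_r\ge\xi_r$ and $a$ is non-decreasing. Finally, if $A_r>x\ge A_\infty$, then some $k>r$ has $\xi_k\le x+\chi_k\le x+R$. Q.E.D.

**Proof of Lemma 4.** Consider one step of $(*5)$ with at most $N$ inputs, each at most $R$. The output lies in $[-R-N/\beta,\,R]$. The absolute values of its partial derivatives sum to at most

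$$1-\frac1{1+\lambda N},\qquad \lambda=e^{2\beta R}.$$

Along a path from the root to depth $k$, let $N_0,\dots,N_k$ be the numbers of children at length at most $2R$, counted before any rejection. Take two assignments of values at depth $k$, both within the intervals just described. At each step follow the child with the largest discrepancy. The root values differ by at most the maximum, over all paths, of

$$(2R+N_k/\beta)\exp\Bigl(-\sum_{i<k}\frac1{1+\lambda N_i}\Bigr).$$

These numbers of children are independent copies of a Poisson variable $N$ of mean $2R$, whatever the partial splitting. The expected number of paths with $\sum_{i\le k}N_i>C_1k$ is at most

$$e^{-C_1k}\,\bigl(E(Ne^N)\bigr)^k\,Ee^N .$$

This decays geometrically for a suitable $C_1=C_1(R)$. If there is no such path, convexity bounds the discrepancy by $(2R+C_1k/\beta)e^{-k/(1+\lambda C_1)}$.

The Borel–Cantelli lemma gives almost sure convergence at the root, and likewise at every node. Each node has finitely many inputs, so the limits satisfy the recursion. Root values are bounded in absolute value by $R+N_0/\beta$, which gives the uniform convergence in mean.

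Now explore $G$ from $v$ to depth $k+1$ along edges of length at most $2R$. When $j$ vertices have been seen, the next vertex has $\mathrm{Bin}(m-O(j),2R/m)$ new neighbours, with uniform names and lengths. The number of vertices explored is bounded in probability, and a cycle is met with probability $o(1)$. So the exploration can be coupled to agree with the tree, including types and selectivity, with probability $1-o(1)$. This estimate does not involve the splitting, $v$ or $q$.

On the event of agreement, the same edges are rejected down to depth $k$. Expanding $(*5)$ $k$ times expresses $X(v,G^q)$ by the tree recursion, with values at depth $k$ in the permitted intervals. The root values in the graph are also bounded in mean square, uniformly in $m$. Let $m\to\infty$ and then $k\to\infty$. Prescribing the selectivity of the root changes none of these estimates. Q.E.D.
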